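# CORONA CONSTANTS AND THE DIRICHLET INTEGRAL

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Given $a=(a_1,\dots,a_N)$ with entries in $H^\infty$, the Corona problem asks for a bounded analytic $h$ with $\sum a_jh_j=1$. There are two standard ways to estimate $h$. Carleson's theorem uses the modulus $|a(z)|$ inside the disk. The Toeplitz Corona theorem [1], [9] uses the operator
$$\tau=T_aT_a^*=\sum_j T_{a_j}T_{a_j}^*$$
and gives the exact constant. Write $\varkappa_0^2\le\varkappa_1^2\le\cdots$ for the min-max eigenvalues of $\tau$. The least possible norm of $h$ is $1/\varkappa_0$.

Helton [6] found a meaning for the remaining eigenvalues. Under a closed range hypothesis, $\varkappa_L$ is the threshold in $\varkappa$ for solving
$$\sum a_jh_j=\varkappa B,\qquad \|h\|_\infty\le1,$$
with $B$ a Blaschke product of order at most $L$. Thus the data have a whole sequence of Corona constants.

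The two approaches agree only roughly about the first term. If $\|a\|_\infty=1$ and $\inf|a|=\delta$, then $\varkappa_0$ can be as large as $\delta$ or as small as a multiple of $\delta^2$ [13]. In this article we ask about the sequence as a whole. *Can the product of all the Corona constants be computed from $|a(z)|$?*

When $|a|=1$ on the circle, the logarithm of the regularized product turns out to be a Dirichlet integral, to within a factor of 2. We find the best constants in this comparison. The proof also applies to matrices, so we work in that generality.

Let $a$ be an $m\times N$ matrix with entries in $H^\infty$, where $m\le N<\infty$. Call $a$ *normalized* if $aa^*=I$ a.e. on $\mathbf T$. Then $\tau=T_aT_a^*$ acts on $H^2(\mathbf C^m)$ and $0\le\tau\le I$. Put $\Phi(x)=x-1-\log x$, with $\Phi(0)=\infty$, and define
$$\Sigma(a)=\operatorname{tr}\Phi(\tau)=\sum_{L\ge0}\Phi(\varkappa_L^2),\qquad 
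\mathcal E(a)=\frac1\pi\int_{\mathbf D}|\partial\log\det aa^*|^2\,dA .$$
Here $\partial=\partial/\partial z$ and $dA$ is area measure. Either quantity may be infinite. The number $e^{-\Sigma(a)}$ is the Carleman determinant of $\tau$. For a single row,
$$\mathcal E(a)=\frac1\pi\int_{\mathbf D}\big|\nabla\log|a|\big|^2\,dA .$$

**THEOREM 1.1.** *If $a$ is a normalized $m\times N$ matrix and $1\le m<N<\infty$, then*
$$\frac12\Big(\frac1m+\frac1{N-m}\Big)\mathcal E(a)\ \le\ \Sigma(a)\ \le\ \mathcal E(a). \tag{1.1}$$
*For every $m$ and $N$ both constants are best possible.*

No smoothness or Corona condition is assumed. For one row the lower constant is $N/(2N-2)$. It exceeds $1/2$ for every $N$, and for $N=2$ the inequalities become an identity. As an illustration, we get the sharp bound for each Corona constant in terms of $\mathcal E$.

**COROLLARY 1.2.** *Under the hypotheses of Theorem 1.1, if $\mathcal E(a)<\infty$ then*
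$$\Phi(\varkappa_L^2)\le\frac{\mathcal E(a)}{L+1},\qquad\text{and so}\qquad \varkappa_L\ge\exp\Big(-\frac12-\frac{\mathcal E(a)}{2(L+1)}\Big).$$
*For every $L$ and every finite value of $\mathcal E$, the first inequality is an equality for some $a$. In particular, $a$ has an analytic right inverse of norm at most $e^{(1+\mathcal E(a))/2}$, whatever $m$ and $N$ may be.*

A zero of $\det aa^*$ makes both sides of (1.1) infinite. The next corollary remains informative in that case.

**COROLLARY 1.3.** *Let $a$ be normalized, with $m\le N<\infty$. For $t>0$ put $\mathcal E_t=\frac1\pi\int_{\mathbf D}|\partial\log\det(tI+aa^*)|^2dA$. Then*
$$\frac12\Big(\frac1m+\frac1N\Big)\mathcal E_t\ \le\ \sum_{L\ge0}\Phi\Big(\frac{\varkappa_L^2+t}{1+t}\Big)\ \le\ \mathcal E_t .$$

We now describe earlier work. Since $I-\tau=H_{a^*}^*H_{a^*}$, Peller's theorem [10] estimates $\sum(1-\varkappa_L^2)^2$ by a Besov norm. That sum does not detect how close $\varkappa_L$ is to $0$. The estimates of [13], and the matrix estimates discussed in [14], concern $\varkappa_0$ alone.

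For $N=2$, $\det\tau$ is the Szegő–Widom constant [16] of an $SU(2)$ loop. Pickrell [11] expressed it as a product over the factorization parameters of the loop. The recent preprint [17] studies it as a resultant. We have seen only part of [17], and we claim no priority for the case $N=2$. We know of no earlier two-sided estimate like (1.1) for three or more functions, or for matrices. Sharp inequalities between determinants and energies in a different setting, line bundles on the sphere, are due to Berman [2].

The proof uses Donaldson's energy for Hermitian metrics [4], [5]. Section 2 compares this energy with the Dirichlet integral of $\log\det$. The upper bound there depends on the sign of the curvature. Section 3 writes $\Sigma(a)$ as the average of two such energies. That determinants are governed by an action of this kind is a familiar principle [8], [12], and differentiating a Toeplitz determinant along a path is Widom's method [16]. We prove the formula we need directly. Section 4 removes the smoothness assumptions, and Section 5 treats sharpness.

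## 2. THE ENERGY OF A MATRIX WEIGHT

A *weight* of size $k$ is a $C^\infty$ function $W$ on $\overline{\mathbf D}$, with positive definite $k\times k$ values, such that $W=I$ on $\mathbf T$. Weights form a convex set. Put
$$F(W)=\bar\partial(W^{-1}\partial W).$$
A dot will denote the derivative in a real parameter $t$. "Analytic on $\overline{\mathbf D}$" means analytic in a neighborhood of $\overline{\mathbf D}$.

The first lemma is Donaldson's. We include the computation.

**LEMMA 2.1.** *There is a functional $M$ on weights such that $M(I)=0$ and, along every smooth path of weights,*
$$\frac d{dt}M(W)=-\frac2\pi\int_{\mathbf D}\operatorname{tr}\big(W^{-1}\dot W\,F(W)\big)\,dA. \tag{2.1}$$

*Proof.* By convexity it suffices to show that the one-form on the right is closed. Let $W$ depend on two parameters $s,t$. Put
$$u=W^{-1}W_s,\quad v=W^{-1}W_t,\quad \omega=W^{-1}\partial W,\quad Dx=\partial x+[\omega,x].$$
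Then
$$\omega_s=Du,\qquad \omega_t=Dv,\qquad u_t-v_s=[u,v],\qquad \bar\partial Du=D\bar\partial u+[F,u].$$
Since $\operatorname{tr}(v[F,u])=\operatorname{tr}([u,v]F)$, we get
$$\partial_t\operatorname{tr}(uF)-\partial_s\operatorname{tr}(vF)=\operatorname{tr}(u\,\bar\partial Dv)-\operatorname{tr}(v\,D\bar\partial u)=\bar\partial\operatorname{tr}(u\,Dv)-\partial\operatorname{tr}(v\,\bar\partial u).$$
The integral of this vanishes because $u=v=0$ on $\mathbf T$. Q.E.D.

The weights of interest to us have the form $W=f^*f$, where $f$ is an analytic matrix function with injective values. Let $\Pi=fW^{-1}f^*$ be the projection onto the range of $f$. Differentiation gives
$$\partial\Pi=(I-\Pi)f'W^{-1}f^*,\qquad WF(W)=f'^*(I-\Pi)f'\ \ge0. \tag{2.2}$$
Consequently
$$fF(W)W^{-1}f^*=\bar\partial\Pi\,\partial\Pi,\qquad \partial\bar\partial\Pi=\partial\Pi\,\bar\partial\Pi-\bar\partial\Pi\,\partial\Pi. \tag{2.3}$$
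The last identity follows by applying $\bar\partial$ to $\Pi\,\partial\Pi=0$ and to $\partial\Pi=(\partial\Pi)\Pi$; see also [15, Lemma 2.4].

**THEOREM 2.2.** *Let $W$ be a weight of size $k$, and put $E=\frac1\pi\int_{\mathbf D}|\partial\log\det W|^2dA$. Then $M(W)\ge E/k$. If $W=f^*f$ with $f$ analytic on $\overline{\mathbf D}$, then also $M(W)\le E$.*

*Proof.* For the lower bound we use Donaldson's convexity argument. Let $S=\log W$, $W_t=e^{tS}$ and $\mu(t)=M(W_t)$. Since $S=0$ on $\mathbf T$, integration by parts in (2.1) gives
$$\mu'(t)=\frac2\pi\int_{\mathbf D}\operatorname{tr}(\bar\partial S\;W_t^{-1}\partial W_t)\,dA .$$
In particular $\mu'(0)=0$. As $S$ commutes with $W_t$, the $t$-derivative of $W_t^{-1}\partial W_t$ is
$$DS=W_t^{-1}\,\partial(W_tSW_t^{-1})\,W_t=W_t^{-1}(\partial S)W_t .$$
Therefore
$$\mu''(t)=\frac2\pi\int_{\mathbf D}\big\|W_t^{-1/2}(\partial S)W_t^{1/2}\big\|_{HS}^2\,dA\ \ge\ \frac2{\pi k}\int_{\mathbf D}|\operatorname{tr}\partial S|^2dA=\frac{2E}k .$$
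Integrating twice gives $\mu(1)\ge E/k$.

For the upper bound we take a different path, namely
$$W_t=(1-t)I+tW=f_t^*f_t,\qquad f_t=\begin{pmatrix}\sqrt{1-t}\,I\\ \sqrt t\,f\end{pmatrix}.$$
The maximum principle gives $W\le I$. Together with (2.2), applied to $f_t$, this shows that both matrices
$$X=W_t^{-1/2}(I-W)W_t^{-1/2},\qquad K=W_t^{1/2}F(W_t)W_t^{-1/2}$$
are positive semidefinite. If $\phi_t=\log\det W_t$, then $\operatorname{tr}X=-\dot\phi_t$ and $\operatorname{tr}K=\partial\bar\partial\phi_t$. Hence
$$\frac d{dt}M(W_t)=\frac2\pi\int_{\mathbf D}\operatorname{tr}(XK)\,dA\le\frac2\pi\int_{\mathbf D}\operatorname{tr}X\,\operatorname{tr}K\,dA=\frac d{dt}\,\frac1\pi\int_{\mathbf D}|\partial\phi_t|^2dA .$$
The last step uses $\phi_t=0$ on $\mathbf T$. Now integrate from $0$ to $1$. Q.E.D.

## 3. A TRACE FORMULA

We shall use the classical factorization theorem [3] in the following form.

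**(F)** A positive definite real analytic matrix function $w$ on $\mathbf T$ can be written as $w=p^*p$, and also as $w=oo^*$, with $p$ and $o$ analytic and invertible on $\overline{\mathbf D}$. The factors are unique if $p(0)$ and $o(0)$ are required to be positive definite. If $w$ is real analytic on $[0,1]\times\mathbf T$, then the factors are $C^\infty$ on $[0,1]\times\overline{\mathbf D}$.

The last assertion comes from the implicit function theorem in the algebras defined by $\sum(1+|n|)^j|\hat w(n)|<\infty$. Indeed, the linearized equation $y+y^*=p^{*-1}\dot w\,p^{-1}$, where $y=\dot pp^{-1}$, is solved by the Riesz projection.

Call a normalized $a$ *regular* if it is analytic on $\overline{\mathbf D}$ and has rank $m$ at every point there. Put $r=N-m\geq1$. A *frame* for $a$ is an $N\times N$ function $G=(c,\Theta)$, analytic and invertible on $\overline{\mathbf D}$, such that
$$aG=(I,0),\qquad \Theta^*\Theta=I\ \text{ on }\mathbf T .$$
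Here $\Theta$ has $r$ columns.

Every regular $a$ has a frame. The functions analytic on $\overline{\mathbf D}$ form a principal ideal domain, so the Smith normal form provides an invertible $G$ with $aG=(I,0)$. Then (F) normalizes $\Theta$. On $\mathbf T$ we have
$$a^*a+\Theta\Theta^*=I. \tag{3.1}$$

The matrix $\Theta^*\Theta$ is the lower right block of $G^*G$, and $aa^*$ is the upper left block of $(G^*G)^{-1}$. So $\det\Theta^*\Theta=|\det G|^2\det aa^*$. It follows that $|\det G|=1$ on $\mathbf T$, and hence everywhere, since $\det G$ has no zeroes. Thus
$$\det\Theta^*\Theta=\det aa^*\quad\text{in }\mathbf D. \tag{3.2}$$

**THEOREM 3.1.** *If $a$ is regular and $(c,\Theta)$ is a frame for it, then*
$$\Sigma(a)=\tfrac12M(\bar a\,a^{T})+\tfrac12M(\Theta^*\Theta). \tag{3.3}$$

*Proof.* We deform the frame to a constant one. By (F), write
$$(aa^*)(tz)=o_to_t^*,\qquad (\Theta^*\Theta)(tz)=p_t^*p_t\qquad (z\in\mathbf T,\ 0\le t\le1).$$
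Then $a_t=o_t^{-1}a(tz)$ is regular, and $G_t=G(tz)\operatorname{diag}(o_t,p_t^{-1})$ is a frame for it. At $t=1$ we recover $a$ and $G$. At $t=0$ everything is constant, and both sides of (3.3) vanish. It therefore suffices to compare derivatives.

Drop the subscript $t$. Put $Y=\dot GG^{-1}$, which is analytic in $z$, and $Z=Y+Y^*$. Then
$$\dot\Theta=Y\Theta,\qquad \dot a=-aY .$$
Differentiating the two normalizations gives
$$aZa^*=0,\qquad \Theta^*Z\Theta=0\qquad\text{on }\mathbf T. \tag{3.4}$$
Let $d\sigma$ be normalized arc length. We show that both sides of (3.3) have derivative
$$-2\operatorname{Re}\int_{\mathbf T}\operatorname{tr}(za'\,\Theta\Theta^*Ya^*)\,d\sigma. \tag{3.5}$$

*The right side.* Let $\Pi$ be the projection onto the range of $\Theta(z)$, and let $W=\Theta^*\Theta$. Since $\dot W=\Theta^*Z\Theta$, (2.3) gives
$$\operatorname{tr}(W^{-1}\dot WF(W))=\operatorname{tr}(Z\,\bar\partial\Pi\,\partial\Pi).$$
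For the weight $\bar aa^T=(a^T)^*a^T$ the same computation applies, with $\Pi$ replaced by $(I-\Pi)^T$ and $Z$ by $-Z^T$. It gives $-\operatorname{tr}(Z\,\partial\Pi\,\bar\partial\Pi)$. By (2.1), (2.3) and Stokes' theorem, the derivative of the right side of (3.3) is
$$\frac1\pi\int_{\mathbf D}\operatorname{tr}(Z\,\partial\bar\partial\Pi)\,dA
=2\operatorname{Re}\frac1\pi\int_{\mathbf D}\bar\partial\operatorname{tr}(Y\partial\Pi)\,dA
=2\operatorname{Re}\int_{\mathbf T}z\operatorname{tr}(Y\partial\Pi)\,d\sigma .$$
On $\mathbf T$, (2.2), (3.1) and $a\Theta=0$ give
$$\partial\Pi=a^*a\,\Theta'\Theta^*=-a^*a'\,\Theta\Theta^* .$$
This yields (3.5).

*The left side.* The operator $\tau$ is invertible because $T_aT_c=I$. Also $I-\tau=H_{a^*}^*H_{a^*}$ is differentiable in trace norm, and
$$\Sigma=-\log\det\tau-\operatorname{tr}(I-\tau).$$
For any smooth $N\times m$ function $V$, the operator $T_{aV}-T_aT_V=H_{a^*}^*H_V$ is of trace class, and
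$$\operatorname{tr}(T_{aV}-T_aT_V)=\sum_{n\ge1}n\operatorname{tr}\big(\hat a(n)\hat V(-n)\big)=\int_{\mathbf T}\operatorname{tr}(za'V)\,d\sigma. \tag{3.6}$$

Take $V=\Theta\Theta^*Za^*$ on $\mathbf T$. Then $aV=0$, and (3.1) and (3.4) give $Z=Va+(Va)^*$. Since $T_{Va}=T_VT_a$,
$$-\dot\tau=T_aT_ZT_a^*=T_aT_V\,\tau+(T_aT_V\,\tau)^* .$$
So (3.6) gives
$$-\frac d{dt}\log\det\tau=2\operatorname{Re}\operatorname{tr}(T_aT_V)=-2\operatorname{Re}\int_{\mathbf T}\operatorname{tr}\big(za'\,\Theta\Theta^*(Y+Y^*)a^*\big)\,d\sigma. \tag{3.7}$$

Next, (3.6) with $V=a^*$ gives $\operatorname{tr}(I-\tau)=\sum n\|\hat a(n)\|_{HS}^2$. The derivative of this is
$$2\operatorname{Re}\int_{\mathbf T}\operatorname{tr}(za'\dot a^*)\,d\sigma=-2\operatorname{Re}\int_{\mathbf T}\operatorname{tr}(za'Y^*a^*)\,d\sigma .$$
Insert (3.1) after $a'$. The matrix $za'a^*$ is Hermitian on $\mathbf T$, as one sees by differentiating $aa^*=I$ along the circle. The matrix $aY^*a^*$ is skew-Hermitian by (3.4). So the trace of their product has zero real part, and
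$$\frac d{dt}\operatorname{tr}(I-\tau)=-2\operatorname{Re}\int_{\mathbf T}\operatorname{tr}(za'\,\Theta\Theta^*Y^*a^*)\,d\sigma .$$
Subtracting this from (3.7) gives (3.5). Q.E.D.

The weights in (3.3) have sizes $m$ and $r$. Both have the form $f^*f$ with $f$ analytic, and by (3.2) both have determinant $\det aa^*$. Thus Theorems 2.2 and 3.1 prove (1.1) for regular $a$.

## 4. GENERAL DATA

We need two different approximations, one which does not increase $\mathcal E$ and one which does not increase $\Sigma$.

*Proof of the upper bound in* (1.1). Assume $\mathcal E(a)<\infty$, and put $u=\log\det aa^*$. The function $\det aa^*$ is the sum of the squared moduli of the maximal minors of $a$. Near a zero $z_0$ it would equal $|z-z_0|^{2j}$ times a smooth positive function, and $\mathcal E(a)$ would be infinite. So $a$ has rank $m$ throughout $\mathbf D$.

For $\rho<1$ write $(aa^*)(\rho z)=o_\rho o_\rho^*$ on $\mathbf T$ by (F). Then $a_\rho=o_\rho^{-1}a(\rho z)$ is regular. The function $\log\det a_\rho a_\rho^*$ equals $u(\rho z)$ minus the harmonic function with the same boundary values. These harmonic functions are orthogonal, in the Dirichlet inner product, to functions vanishing on $\mathbf T$. Hence
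$$\Sigma(a_\rho)\le\mathcal E(a_\rho)\le\mathcal E(a).$$

Since $u$ has finite Dirichlet integral, Cauchy–Schwarz along radii shows that $u(\rho\,\cdot)$ converges in $L^2(\mathbf T)$ as $\rho\to1$. The limit is the radial limit of $u$, which is $0$. Thus
$$\log(\det o_\rho(0))^2=\int_{\mathbf T} u(\rho z)\,d\sigma\to0 .$$
As $\|o_\rho\|_\infty\le1$ and $o_\rho(0)>0$, we obtain $o_\rho(0)\to I$, and then $o_\rho\to I$ in $L^2$. Therefore $a_\rho\to a$ in $L^2$. These functions are uniformly bounded, so the corresponding operators $\tau_\rho$ converge strongly to $\tau$.

For each $K>0$ the function $\Phi_K=\min(\Phi,K)$ is continuous on $[0,1]$. So $\Phi_K(\tau_\rho)\to\Phi_K(\tau)$ strongly, and Fatou's lemma gives $\operatorname{tr}\Phi_K(\tau)\le\mathcal E(a)$. Let $K\to\infty$. Q.E.D.

*Proof of the lower bound in* (1.1). Assume $\Sigma(a)<\infty$. Then $\tau$ is invertible and $I-\tau$ is compact. By the Toeplitz Corona theorem there is a bounded analytic $c$ with $ac=I$. By the Beurling–Lax theorem, $\ker T_a$ is the range of $T_\Theta$ for an inner matrix $\Theta$.

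The columns of $I-ca$ lie in $\ker T_a$. So the range of $\Theta$ equals $\ker a$ at almost every point of $\mathbf T$. Thus $\Theta$ has $r$ columns, and (3.1) holds a.e.

Put $\psi=\Theta^*c$, so that $c=a^*+\Theta\psi$ on $\mathbf T$. For $g\in H^2(\mathbf C^m)$,
$$\langle\tau^{-1}g,g\rangle=\min\{\|v\|^2:T_av=g\}=\min_{w\in H^2(\mathbf C^r)}\|cg+\Theta w\|^2=\|g\|^2+\|H_\psi g\|^2 .$$
In other words,
$$\tau=(I+H_\psi^*H_\psi)^{-1}. \tag{4.1}$$

Let $R_\rho$ multiply the $n$th Fourier coefficient by $\rho^{|n|}$, and put $\psi_\rho=R_\rho\psi$. This function is real analytic on $\mathbf T$. Use (F) to write
$$\begin{pmatrix}I&0\\ \psi_\rho&I\end{pmatrix}^{\!*}\begin{pmatrix}I&0\\ \psi_\rho&I\end{pmatrix}=G_\rho^*G_\rho,\qquad G_\rho=(c_\rho,\Theta_\rho),$$
and let $a_\rho$ consist of the first $m$ rows of $G_\rho^{-1}$. Comparing blocks in this equation and in its inverse gives
$$\Theta_\rho^*\Theta_\rho=I,\qquad \Theta_\rho^*c_\rho=\psi_\rho,\qquad a_\rho a_\rho^*=I\qquad\text{on }\mathbf T.$$
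So $a_\rho$ is regular with frame $G_\rho$, and (4.1) holds for $\tau_\rho$ and $\psi_\rho$.

Now $H_{\psi_\rho}=R_\rho H_\psi R_\rho$. Its singular values are therefore at most those of $H_\psi$. Since $\Phi(1/(1+s^2))$ increases with $s$,
$$\frac12\Big(\frac1m+\frac1r\Big)\mathcal E(a_\rho)\le\Sigma(a_\rho)\le\Sigma(a).$$

Moreover $\tau_\rho\to\tau$ strongly. If $k_z$ is the normalized Szegő kernel and $\xi\in\mathbf C^m$, then $\langle\tau k_z\xi,k_z\xi\rangle=|a(z)^*\xi|^2$. Hence $a_\rho a_\rho^*\to aa^*$ pointwise in $\mathbf D$, and the limit is invertible. By Montel's theorem, along a subsequence the convergence is locally uniform together with all derivatives. Fatou's lemma now gives $\mathcal E(a)\le\liminf\mathcal E(a_\rho)$ along that subsequence. Q.E.D.

The inequalities in Corollary 1.2 follow because $\Phi$ decreases on $[0,1]$ and $\Phi(x)\ge-1-\log x$. Its last assertion is the Toeplitz Corona theorem together with the case $L=0$. Corollary 1.3 is (1.1) applied to the normalized $m\times(N+m)$ matrix $(a,\sqrt t\,I)/\sqrt{1+t}$.

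## 5. THE CONSTANTS ARE BEST POSSIBLE

We begin with the upper constant.

**EXAMPLE.** Let $a=(\sqrt p,\ \sqrt{1-p}\,z^{L+1})$ with $0<p\le1$. Then $\tau$ equals $p$ on the polynomials of degree at most $L$, and equals $1$ on their orthogonal complement. Direct integration gives
$$\mathcal E(a)=(L+1)\Phi(p)=\Sigma(a).$$
Adjoining an identity block and zero columns changes neither side. So the upper constant in (1.1) is attained for all $m<N$, and the first inequality of Corollary 1.2 is sharp.

The next proposition completes the proof of Theorem 1.1.

**PROPOSITION 5.1.** *Let $1\le m<N$ and $r=N-m$. There are regular $a_\varepsilon$ such that, with $\Lambda=\log\varepsilon^{-2}$ and $\varepsilon\to0$,*
$$\Sigma(a_\varepsilon)\le\tfrac12mrN\,\Lambda+O(1),\qquad \mathcal E(a_\varepsilon)\ge m^2r^2\Lambda-O(1).$$
*Consequently $\Sigma(a_\varepsilon)/\mathcal E(a_\varepsilon)\to\frac12(\frac1m+\frac1r)$.*

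*Proof.* Fix an $m$-dimensional space $V$ of row vectors in $\mathbf C^N$ with all Plücker coordinates nonzero. Let $V_\varepsilon$ be its image under $(x_l)\mapsto(\varepsilon^{-l}x_l)$. Choose an $m\times N$ matrix $A$ whose rows are an orthonormal basis of $V_\varepsilon$, with $A_{il}=0$ for $l<i$. Define $a=a_\varepsilon$ by
$$a_{il}(z)=A_{il}z^{l-i}.$$
Then $a$ is a normalized polynomial matrix.

For a set $J$ of $m$ column indices put $\ell(J)=\sum_{l\in J}l-m(m+1)/2$. This number ranges from $0$ to $mr$. The minors $A_J$ are proportional to $\varepsilon^{-\ell(J)}$ times the Plücker coordinates of $V$, and $\sum|A_J|^2=1$. Thus
$$|A_J|\asymp\varepsilon^{mr-\ell(J)},\qquad \det aa^*=\sum_J|A_J|^2|z|^{2\ell(J)}. \tag{5.1}$$
In particular $a$ is regular.

Write $\log\det aa^*=u(x)$, where $x=|z|^2$. Then $u(1)=0$, and (5.1) gives $u(\varepsilon^2)=-mr\Lambda+O(1)$. By Cauchy–Schwarz,
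$$\mathcal E(a)=\int_0^1x\,u'(x)^2dx\ \ge\ \frac{u(\varepsilon^2)^2}\Lambda=m^2r^2\Lambda-O(1).$$

For each $q\geq1$, the operator $T_a$ maps the span of the vectors $z^{q-l}e_l$ with $l\le q$ into the corresponding span in $H^2(\mathbf C^m)$. Its matrix there is the upper left $\min(q,m)\times\min(q,N)$ corner $A^{(q)}$ of $A$. Hence
$$\tau=\bigoplus_{q\ge1}A^{(q)}A^{(q)*},$$
and the summands with $q\ge N$ are the identity.

If $m\le q<N$, take $J=\{q-m+1,\dots,q\}$ in (5.1). The Cauchy–Binet formula gives
$$\det A^{(q)}A^{(q)*}\gtrsim\varepsilon^{2m(N-q)} .$$

If $q<m$, then $A^{(q)}$ is triangular, so we need only estimate $A_{ii}$. The space $V$ contains a nonzero vector supported on $\{i,\dots,i+r\}$. Its $i$th entry is nonzero, since a nonzero vector of $V$ cannot have $m$ zero entries. Its image $x\in V_\varepsilon$ is a combination of rows $i,\dots,m$ of $A$. So $|A_{ii}|\ge|x_i|/|x|\gtrsim\varepsilon^r$, and
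$$\det A^{(q)}A^{(q)*}\gtrsim\varepsilon^{2rq}.$$

Summing over $q$, we find
$$\Sigma(a)\le-\log\det\tau\le\Big(\frac{r\,m(m-1)}2+\frac{m\,r(r+1)}2\Big)\Lambda+O(1)=\frac{mrN}2\Lambda+O(1).$$
These estimates bound the upper limit of $\Sigma/\mathcal E$ by $N/(2mr)$, and (1.1) bounds the lower limit by the same number. Q.E.D.

**REMARKS.** (1) Suppose a row $a$ is not normalized, but $|a|\ge\gamma>0$ a.e. on $\mathbf T$. Let $o$ be the outer function with $|o|=|a|$. Since $T_oT_o^*\ge\gamma^2I$, we have $\varkappa_L(a)\ge\gamma\,\varkappa_L(a/o)$. So Corollary 1.2 still gives a lower bound.

This applies to the condition number $\varkappa(A)$ of Helton's optimality test. Let $A$ be a rational row of $N\ge2$ functions with no poles on $\mathbf T$ and with $|A|\ge\gamma$ there. Let $\beta$ be the Blaschke product of least order $L$ for which $a=\beta A$ is analytic. By [6, Theorem 4.2], under its closed range hypothesis, $\varkappa(A)=\varkappa_L(a)$. Hence
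$$\varkappa(A)\ge\gamma\exp\Big(-\frac12-\frac{\mathcal E(a/o)}{2(L+1)}\Big).$$

(2) Take $m=1$ in Corollary 1.3, multiply by $2(1+t)^2$, and let $t\to\infty$. For every normalized row this gives
$$\Big(1+\frac1N\Big)\frac1\pi\int_{\mathbf D}\big|\partial|a|^2\big|^2dA\ \le\ \|H_{a^*}\|_{S_4}^4\ \le\ \frac2\pi\int_{\mathbf D}\big|\partial|a|^2\big|^2dA .$$
For $N=1$ this is an identity, akin to the exact Schatten norm formulas of Janson, Upmeier and Wallstén [7]. One may regard Theorem 1.1 as a nonlinear, matrix valued counterpart of their $S_4$ formula.
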